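\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cK}{\mathcal K}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{When Delay Depends on the Query: A Two-Thirds Law for Backlog\\
in Strongly Convex Bandit Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Does curvature still make backlog cheap when the duration of an evaluation
depends on the point evaluated? For delays independent of the queries, Xiang,
Yang, and Shen bound the cost of a backlog $\sigma_t$ in strongly convex bandit
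optimization by the harmonic sum $\sum_t\sigma_t/t$. We show that without this
independence the cost of a backlog profile is $\sum_t(\sigma_t/t)^{2/3}$. In
particular, with backlog at most $\sigma$ and tracking capacity $C\ge\ln T+1$,
the minimax regret in every fixed dimension is
\[
 \widetilde\Theta\bigl(T^{1/3}\sigma^{2/3}+\sqrt{T(1+\sigma/C)}\bigr).
\]
As a consequence, delivering some values \emph{earlier} can raise the minimax
regret from $O(T^{2/3})$ to $\Omega(T^{7/9})$, already in dimension one.

We also find two conditions that bring back the harmonic cost. For
$\beta$-smooth losses and interior comparators, the delay term is
$\widetilde\Theta(\min\{\beta\sigma,T^{1/3}\sigma^{2/3}\})$, so the condition
number multiplies the backlog. Here the full regret bounds match when $\beta$
is constant or the backlog is large. For nonsmooth losses, the harmonic bound
holds whenever the delay is a known monotone function of the returned value.
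\end{abstract}

\section{Introduction}

Strong convexity makes delayed feedback inexpensive. In the hard-capacity model
of Ryabchenko, Attias, and Roy~\cite{rar-cap}, a learner sees one function
value per query and can wait for at most $C$ values at a time. For this model,
Xiang, Yang, and Shen~\cite{xys} prove the regret bound
\begin{equation}\label{eq:source}
 O\bigl(1+H_A(d)+A^{1/3}T^{2/3}\bigr),\qquad
 H_A(d)=\sum_{t=1}^T\frac{\sigma_t}{A+t},\qquad A\asymp k^2(1+\sigma/C).
\end{equation}
Here $k$ is the dimension, $\sigma_t$ is the backlog, $\sigma$ is a public
bound on it, and $C\ge\ln T+1$. A persistent backlog contributes only
$\sigma\log T$ to $H_A$.

Their analysis keeps the expiry clock independent of the learner's
perturbations, and they point out that dependence on the perturbations would
spoil the cancellation among pending estimators. Yet such dependence is
ordinary. A simulation runs longer at some parameters than at others, and an
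unusual measurement is checked before it is reported. We ask whether the
harmonic cost needs the independence or only its proof does.

The obvious repair bounds the pending estimators by the triangle inequality. At
smoothing radius $\delta$ it charges $\sigma/\delta+\delta T$, which is at
least $\sqrt{\sigma T}$, the price of delay with no curvature at all. The
correct cost lies strictly between $\sigma$ and $\sqrt{\sigma T}$.

The exponent comes from the following construction. A slope of order one,
confined to an interval of width $r$, changes values by only $O(r)$.
Withholding a well-chosen fraction $O(r)$ of the noisy values hides it
completely, so a backlog $\sigma$ imitates a delay $L=\sigma/r$. Independent
slopes on blocks of length $L$ move the optimum by $\sqrt{L/T}$, and this must
fit in the interval. The two conditions give $L=T^{1/3}\sigma^{2/3}$.

\paragraph{Contributions.}
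\begin{enumerate}
\item \emph{The two-thirds law.} In fixed dimension we determine the minimax
regret up to logarithms, for every dyadic backlog profile and every
$C\ge\ln T+1$ (Theorems~\ref{thm:lower} and~\ref{thm:main}).
\item \emph{The role of the condition number.} For $\beta$-smooth losses, an
efficient learner pays $\beta$ times the harmonic cost, up to logarithms
(Theorem~\ref{thm:smooth}). The factor $\beta$ is necessary until the
two-thirds law takes over. The learner offsets the cost of slow updates by
betting, at a random time scale, that a gradient will persist.
\item \emph{One-sided versus two-sided delay.} The lower bound delays unusually
high and unusually low values. If only high values are delayed, the term $H_A$
is valid again (Theorem~\ref{thm:mono}).
\end{enumerate}

\begin{table}[ht]
\centering\small
\caption{Delay term for backlog at most $\sigma$, in fixed dimension and up to
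logarithms.}
\begin{tabular}{@{}llll@{}}
\toprule
Delay & Strongly convex losses & Delay term & Status\\
\midrule
Independent of the query & Lipschitz & $\sigma$ & upper bound \cite{xys}\\
Depends on the query & Lipschitz & $T^{1/3}\sigma^{2/3}$ & upper and lower bounds\\
Depends on the query & $\beta$-smooth & $\min\{\beta\sigma,T^{1/3}\sigma^{2/3}\}$ & upper and lower bounds\\
Known, monotone in the value & Lipschitz & $\sigma$ & upper bound\\
\bottomrule
\end{tabular}
\end{table}

\section{Model and notation}

Let $\cK$ be the unit ball of the Euclidean norm $|\cdot|$ on $\R^k$. Let
$\mathfrak F$ consist of the differentiable functions $\cK\to[-1,1]$ that are
$1$-strongly convex and $2$-Lipschitz. For $k=1$ this is the class in the
separation theorem of~\cite{xys}. An \emph{instance}, fixed before play,
consists of losses $f_t\in\mathfrak F$ and measurable delay maps
$d_t:\cK\to\{0,\ldots,T-t\}$.

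In round $t$ the learner queries $x_t\in\cK$ and may add $t$ to a tracking set,
whose size must never exceed the integer $C$. An index that is removed cannot
return. Index $t$ expires at the end of round $t+d_t(x_t)$. The expiry is
always announced, and the value $f_t(x_t)$ is delivered if $t$ is still
tracked. Constant delay maps give the model of~\cite{rar-cap,xys}. The regret
against $u$ is $\E\sum_t[f_t(x_t)-f_t(u)]$.

We measure backlog through the slowest possible delays:
\[
 \bar d_t=\max_x d_t(x),\qquad
 \bar\cB_t=\{t'<t:t\le t'+\bar d_{t'}\},\qquad
 \bar\sigma_t=|\bar\cB_t|.
\]
Whatever the learner does, every index pending at the start of round $t$ lies
in $\bar\cB_t$.

Take $T=2^J-1$ with $J\ge2$, and divide time into windows
$W_j=\{2^j,\ldots,2^{j+1}-1\}$ for $0\le j<J$. A public \emph{profile} $s$ is a
list of integers $1\le s_j\le2^j$. Write $s(t)=s_j$ for $t\in W_j$. An instance
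obeys $s$ if $\bar\sigma_t\le s(t)$ for all $t$. Define
\[
 H^{(q)}(s)=\sum_{t=1}^T\Bigl(\frac{s(t)}t\Bigr)^q
 \asymp\sum_j2^{j(1-q)}s_j^q,\qquad
 V(s,C)=\sum_j\sqrt{2^j(1+s_j/C)}.
\]
The \emph{flat profile} with peak $\sigma\in[1,T/2]$ is
$s_j=\min\{2^j,\sigma\}$.

Let $R^*(s,C)$ be the minimax regret over instances obeying $s$ and comparators
$u\in\cK$. For $2\le\beta\le\infty$, let $R^*_\beta(s,C)$ be the same quantity
when gradients are $\beta$-Lipschitz and $|u|\le1/2$. Thus
$R^*_\beta\le R^*$. The letters $c,c'$ denote positive universal constants that
may change between lines, and $\|Z\|_2=(\E|Z|^2)^{1/2}$.

\section{Concealment by selective delay}

A \emph{review rule} is a delay map of the form
\begin{equation}\label{eq:rule}
 d_t(x)=\psi_t\bigl(f_t(x)-m_t(x)\bigr).
\end{equation}
Both $\psi_t:[-2,2]\to\{0,\ldots,T-t\}$ and the $2$-Lipschitz nominal curve
$m_t:\cK\to[-1,1]$ are public. Our hard instances hold a value for a fixed time
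if it is far from nominal and release it at once otherwise.

\begin{lemma}[Exact concealment]\label{lem:conceal}
Let $\xi$ be uniform on $[-\frac12,\frac12]$ and let
$|z|\le\epsilon\le\frac12$. Report $z+\xi$ if $|z+\xi|\le\frac12-\epsilon$, and
report ``pending'' otherwise. The law of the report does not depend on $z$.
\end{lemma}

Indeed, the report has density one on $[-\frac12+\epsilon,\frac12-\epsilon]$,
and the remaining mass $2\epsilon$ is on ``pending''.

\begin{theorem}[Lower bound]\label{thm:lower}
For every $k\ge1$, $C\ge1$, $\beta\in[2,\infty]$, profile $s$, and window $j$,
\[
 R^*_\beta(s,C)\ge c\Bigl[\min\{\beta s_j,\,2^{j/3}s_j^{2/3}\}
 +\sqrt{2^j(1+s_j/C)}\Bigr].
\]
The bound holds even if the delay maps are review rules.
\end{theorem}

\begin{corollary}[Earlier delivery can hurt]\label{cor:early}
Let $k=1$, let $T$ be large, and put $C=s_{J-1}=\lceil T^{2/3}\rceil$ and
$s_j=1$ for $j<J-1$. If each value is held for the full time $\bar d_t$, one
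learner has regret $O(T^{2/3})$ on all instances obeying $s$. If it is held for
$d_t(x_t)\le\bar d_t$, the minimax regret is $\Omega(T^{7/9})$.
\end{corollary}

The first claim is \eqref{eq:source} with $A=\Theta(1)$ and
$H_A(\bar d)\le J+s_{J-1}$. The second is Theorem~\ref{thm:lower} with
$\beta=\infty$. The learner cannot undo an early delivery by waiting, because
it is not told $\bar d_t$.

\section{The two-thirds law}\label{sec:main}

We use the Bernoulli admission rule of~\cite{rar-cap}, restarted in each
window. For $t\in W_j$ draw an independent coin
\[
 I_t\sim\mathrm{Ber}(p_j),\qquad p_j=\min\{1,C/(21s_j)\}.
\]
Let $Q_t$ indicate that a slot is free at the start of round $t$. Track $t$ if
$Q_tI_t=1$. Preempt all tracked indices at the end of the window, and at no
other time.

\begin{lemma}[Admission]\label{lem:admit}
Fix an instance obeying $s$ and let $C\ge\ln T+1$.
\begin{enumerate}
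\item[(a)] $\Pr(Q_t=0)\le T^{-2}$.
\item[(b)] Between rounds, at most $21s_jp_j$ indices of $W_j$ are tracked.
\item[(c)] Between rounds, at most $p_jM_j$ past indices $t\in W_j$ with
$I_t=1$ are undelivered. Here $M_j$ is a function of the admission coins alone,
and $\|M_j\|_2\le26s_j$.
\end{enumerate}
\end{lemma}

\begin{theorem}[Two-thirds law]\label{thm:main}
For every profile $s$ and every $C\ge\ln T+1$,
\[
 \frac cJ\bigl[H^{(2/3)}(s)+V(s,C)\bigr]\le R^*(s,C)
 \le c'k^5\ln^3(kT)\bigl[H^{(2/3)}(s)+V(s,C)\bigr].
\]
For the flat profile and fixed $k$,
$R^*=\widetilde\Theta\bigl(T^{1/3}\sigma^{2/3}+\sqrt{T(1+\sigma/C)}\bigr)$.
\end{theorem}

In particular, $(T/\sigma)^{1/3}+\ln T+1$ slots are as good as unlimited
capacity, up to logarithms.

\paragraph{Proof idea.}
Minimax duality lets the learner use a prior. Within a block of length $L$ it
alternates randomly between only two points. The pending values then distort a
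single estimated difference by $O(s_j)$, however they were selected. We charge
each late value to the movement of the posterior during its wait. Since the
total weight waiting at any time is $O(s_j)$, late values cost
$s_j\sqrt{2^j/L}$ in the window. An entropy weighted by squared distance lets
curvature reduce the cost of blocking to $L$. The two costs balance at
$L=2^{j/3}s_j^{2/3}$.

\section{Smoothness and random-scale wagers}\label{sec:smooth}

Smoothness lowers the smoothing bias, but this alone is not enough: balancing
$\sigma/\delta$ with $\delta^2T$ gives $T^{1/3}\sigma^{2/3}$ again. We use a
second consequence of smoothness. A gradient that persists for a long time
allows a learner to beat its own center by moving against it. Doing so on a few
random blocks pays for updating the center rarely.

\paragraph{Parameters.}
Let $n$ be the least power of two with $n\ge160\beta J$, and put
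\[
 \epsilon=\frac1{4J},\qquad L_j=\frac{2^j}n,\qquad
 \Lambda_j=k\Bigl(\sqrt{L_j/p_j}+26s_j\Bigr),\qquad
 \delta_j(l)=\sqrt{\frac{\Lambda_j}{\beta l}}.
\]
Call $W_j$ \emph{idle} if $L_j<\max\{1,4\Lambda_j/\beta\}$. An idle window is a
single block. Every other window is cut into $n$ blocks of length $L_j$. In
such a window put $l_i=2^{-i}L_j$, and let $m\ge0$ be the largest integer with
$l_m\ge\max\{1,4\Lambda_j/\beta\}$. Each block $b$ has a center
$c_b\in\frac12\cK$.

\paragraph{Probes and wagers.}
To \emph{probe} an interval $B$ of length $l$, query $x_t=c_b+\delta_j(l)U_t$
for $t\in B$, with independent uniform unit vectors $U_t$. Define
\[
 \widehat S(B)=\sum_{t\in B}\frac{I_t}{p_j}\frac k{\delta_j(l)}f_t(x_t)U_t.
\]
To \emph{wager} on adjacent intervals $B',B''$ of length $l$, first probe $B'$.
Sum the terms of $\widehat S(B')$ delivered before $B''$ starts, and let
$\widetilde S$ be the projection of this sum onto the ball of radius $2l$. Then
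query $c_b-\epsilon\widetilde S/(\beta l)$ throughout $B''$. For $l\ge l_m$ all
these queries lie in $\cK$.

\paragraph{Algorithm.}
In an idle window, query $c_b$. In any other block $B_b$, draw one of the
following modes independently.
\begin{enumerate}
\item With probability $1/2$, probe $B_b$ and set
$\widehat g_b=2\widehat S(B_b)$.
\item For each $1\le i\le m$, with probability
$\pi_i=10\beta l_i(1+2\epsilon)^{i-1}/(\epsilon2^j)$, cut $B_b$ into
consecutive pairs of intervals of length $l_i$ and wager on every pair.
\item Otherwise, query $c_b$ throughout.
\end{enumerate}
Since $(1+2\epsilon)^J\le2$, we have $\pi_i\le80\beta Jl_i/2^j$ and
$\sum_i\pi_i\le1/2$. Outside the first mode, set $\widehat g_b=0$. The centers
are
\[
 c_b=\arg\min_{|x|\le1/2}\Bigl\{\tfrac12|x|^2+\sum_{a<b}
 \Bigl[\ip{\widehat g_{a,b}}x+\tfrac{|B_a|}2|x-c_a|^2\Bigr]\Bigr\},
\]
where $\widehat g_{a,b}$ is the part of $\widehat g_a$ delivered before block
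$b$ starts. Admission is as in Section~\ref{sec:main}.

\begin{theorem}[Smooth losses]\label{thm:smooth}
If $2\le\beta<\infty$ and $C\ge\ln T+1$, this algorithm gives
\[
 R^*_\beta(s,C)\le ckJ^2\bigl[\beta H^{(1)}(s)+\sqrt\beta\,V(s,C)\bigr].
\]
\end{theorem}

Combining Theorems~\ref{thm:lower}, \ref{thm:main}, and~\ref{thm:smooth} gives
the following.

\begin{corollary}\label{cor:smooth}
Fix $k$, take the flat profile, and let $C\ge\ln T+1$. For constant $\beta$,
$R^*_\beta=\widetilde\Theta\bigl(\sigma+\sqrt{T(1+\sigma/C)}\bigr)$. If
$\sigma\ge\sqrt{T(1+\sigma/C)}$, then uniformly over $\beta\ge2$,
\[
 R^*_\beta=\widetilde\Theta\bigl(\min\{\beta\sigma,\,T^{1/3}\sigma^{2/3}\}\bigr).
\]
\end{corollary}

\section{One-sided review}

In Lemma~\ref{lem:conceal}, the learner cannot tell whether a pending value is
high or low. Under a monotone rule it knows that the value is at least a
certain threshold. It can therefore compute the value truncated at that
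threshold without waiting.

\begin{theorem}[Monotone rules keep the harmonic cost]\label{thm:mono}
Suppose the delays are review rules \eqref{eq:rule} with every $\psi_t$
nondecreasing. Let $\sigma\ge\max\{1,\max_t\bar\sigma_t\}$ be public, let
$C\ge\ln T+1$, and put $A=k^2\max\{1,21\sigma/C\}$. For losses in
$\mathfrak F$, an explicit learner has regret at most
\[
 c\Bigl[\sum_{t=1}^T\frac{\bar\sigma_t}{A+t}+(AT^2\ln T)^{1/3}\Bigr]
\]
against every $u\in\cK$.
\end{theorem}

\section{Relation to prior work and scope}

\paragraph{Delays independent of the query.}
Repeating a loss over a block to force delay regret goes back to Weinberger and
Ordentlich~\cite{wo}. Curvature under delay is studied in~\cite{qiu} for full
feedback and in~\cite{wan,rar-red} for one-point feedback; \cite{wan} also uses
blocked updates. Hard capacity for convex losses is treated
in~\cite{rar-cap,xys}. All of these works fix the delays independently of the
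queries. The second term of Theorem~\ref{thm:lower} is the capacity argument
of~\cite{xys} confined to one window. Like that argument, our hard losses use
perturbations of small uniform norm, following Shamir~\cite{shamir}.

\paragraph{Delays that depend on actions or outcomes.}
Van der Hoeven and Cesa-Bianchi~\cite{hc} study oblivious arm-dependent delays
with finitely many arms. Our delay maps are the continuous version of their
model. Reward-dependent delays in stochastic bandits, and their use to make
instances indistinguishable, appear in~\cite{mvcv,lskm}; see also~\cite{han}.
The closest separation we know is due to Schlisselberg, Zhang, and
Mansour~\cite{szm}. They show that loss-dependent delays multiply the delay
penalty of stochastic linear bandits by the square root of the dimension. Our
factor $(T/\sigma)^{1/3}$ grows with the horizon and is present in dimension
one.

\paragraph{Techniques.}
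Theorem~\ref{thm:main} follows the information-theoretic approach
of~\cite{rv,bdkp,be} and imports the exploratory distributions of
Lattimore~\cite{lat}. Weighted entropies are familiar from multi-scale online
learning~\cite{bdhn}. Predicting one interval from its neighbor at a random
dyadic scale is an idea of Drucker~\cite{drucker}, developed further
in~\cite{fkt,qv}. We use it to cancel the stability term of a delayed learner.
Lemma~\ref{lem:leader} is a standard comparison with an undelayed leader, as
in~\cite{gj,flas}.

\paragraph{Scope.}
The upper bound in Theorem~\ref{thm:main} uses minimax duality and gives no
efficient algorithm. Its dimension factor is not optimized. Tightness is over
instances obeying a public profile, not for each separate delay map.
Theorem~\ref{thm:smooth} needs an interior comparator. Its statistical term
exceeds the lower bound by $\sqrt\beta$, so outside the regimes of
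Corollary~\ref{cor:smooth} a gap of up to that factor can remain. All upper
bounds are in expectation, for oblivious losses and $C\ge\ln T+1$.

\appendix

\section{Imported results and two elementary lemmas}

\paragraph{Smoothing \cite{fkm}.}
For a Lipschitz $f$ and $|x|\le1-\delta$, let $f^\delta(x)$ be the average of
$f$ over the ball of radius $\delta$ about $x$. Then
$\nabla f^\delta(x)=(k/\delta)\E[f(x+\delta U)U]$ for a uniform unit vector
$U$. Averaging preserves Lipschitz and strong convexity constants. If $f$ is
convex and $\beta$-smooth, then $f\le f^\delta\le f+\beta\delta^2/2$ and
$|\nabla f^\delta-\nabla f|\le\beta\delta$.

\paragraph{Exploration \cite[Theorem 3]{lat}.}
Let $K\subset\R^k$ be a convex body containing a unit ball, and put
$m_0=1/((T+1)\operatorname{diam}(K)^2)$. Let $g$ and finitely many $g_u$ be
$T$-Lipschitz, $m_0$-strongly convex functions $K\to[0,1]$. For every
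probability vector $\pi$ there is a probability measure $\rho$ on $K$ such that
\begin{equation}\label{eq:lat}
 \int g\,d\rho-\sum_u\pi_u\min_Kg_u
 \le\alpha+\Bigl(\chi\sum_u\pi_u\int(g-g_u)^2\,d\rho\Bigr)^{1/2},
\end{equation}
with $\alpha=1/T$ and $\chi=ck^4\ln(Tk/m_0)$. The function $g$ need not be the
mean of the $g_u$.

We apply this to $K=\{x\in\cK:|x-v|\le r\}$, where $v\in\cK$ and $0<r\le2$, and
to convex $3$-Lipschitz functions vanishing at $v$. In that setting
\eqref{eq:lat} holds with
\begin{equation}\label{eq:latconst}
 \alpha=48/T,\qquad \chi=ck^4\ln(kT).
\end{equation}
Indeed, $K$ contains the ball of radius $r/2$ about $(1-r/2)v$. Dilation by
$2/r\ge1$ gives a body of diameter at most $4$ that contains a unit ball.
Replace each function $g$ by $g/24+1/4\in[0,\frac12]$, and add $m_0/2$ times
the squared distance to the image of $v$. This common quadratic lies in
$[0,1/T]$ and cancels in the differences.

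\begin{proof}[Proof of Lemma~\ref{lem:admit}]
For $t\in W_j$, let $O_t$ be the event that $I_{t'}=1$ for at least $C$ indices
$t'\in\bar\cB_t\cap W_j$. Their number is binomial with mean at most $C/21$.
Hence $\Pr(O_t)\le(e/21)^C\le e^{-2C}\le T^{-2}$. Since $Q_t=0$ implies $O_t$,
(a) follows.

Between rounds, at most $\min\{C,s_j+1\}\le21s_jp_j$ indices of $W_j$ are
tracked, which is (b).

An undelivered index with $I_t=1$ is still tracked, was preempted at the end of
the window, or was refused. So we may take
$M_j=21s_j+\sum_{t\in W_j}\one\{O_t\}I_t/p_j$. By Minkowski's inequality the
sum has $L^2$ norm at most $p_j^{-1/2}\le5s_j$.
\end{proof}

\begin{lemma}[Leader with provisional data]\label{lem:leader}
Let $K$ be compact and convex, let $\alpha_0,\lambda_b>0$, and put
$\alpha_b=\alpha_0+\sum_{a\le b}\lambda_a$. For a filtration $(\cH_b)$, let
$E_b$ be $\cH_b$-measurable, let $\widehat g_b$ be $\cH_{b+1}$-measurable, and
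put $g_b=\E[\widehat g_b\mid\cH_b]$. Define
$\ell_b(x)=\ip{\widehat g_b}x+\frac{\lambda_b}2|x-c_b|^2$, where $c_b$
minimizes $\frac{\alpha_0}2|x|^2+\sum_{a<b}\ell_a(x)-\ip{E_b}x$ over $K$. Then
for every $u\in K$,
\[
 \E\sum_b\Bigl[\ip{g_b}{c_b-u}-\frac{\lambda_b}2|c_b-u|^2\Bigr]
 \le\frac{\alpha_0}2|u|^2
 +\sum_b\frac{\E\bigl[|g_b||E_b|+|\widehat g_b|^2\bigr]}{\alpha_b}.
\]
\end{lemma}

\begin{proof}
The function
$\Psi_b(x)=\frac{\alpha_0}2|x|^2+\sum_{a<b}\ell_a(x)+\frac{\lambda_b}2|x-c_b|^2$
is $\alpha_b$-strongly convex, and $c_b$ minimizes $\Psi_b-\ip{E_b}\cdot$. Let
$c_b'$ minimize $\Psi_b$ and let $c_b''$ minimize
$\Psi_b+\ip{\widehat g_b}\cdot$. Then $|c_b-c_b'|\le|E_b|/\alpha_b$ and
$|c_b'-c_b''|\le|\widehat g_b|/\alpha_b$. The be-the-leader inequality gives
$\sum_b[\ell_b(c_b'')-\ell_b(u)]\le\alpha_0|u|^2/2$. Moreover,
\[
 \ell_b(c_b)-\ell_b(c_b'')\le\ip{\widehat g_b}{c_b-c_b'}
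 +|\widehat g_b|^2/\alpha_b.
\]
Add these inequalities and take expectations, using that $c_b$ and $c_b'$ are
$\cH_b$-measurable.
\end{proof}

\section{Proof of the lower bound}

Write $N=2^j$ and $s=s_j$. For $j=0$ the claimed bound is a constant and
follows from the case $j=1$, so assume $j\ge1$.

\paragraph{The losses.}
Let $0<r\le\frac12$ and $0<a\le\frac14$. Put $h(y)=|y|$ for $|y|\ge r/2$ and
$h(y)=y^2/r+r/4$ otherwise. With $\mathbf e$ the first coordinate vector and
$\theta=\pm1$, define
\[
 f^\theta(x)=\tfrac12|x|^2-\tfrac12+a\,h\bigl(\ip x{\mathbf e}-\theta r\bigr).
\]
For every constant $|\xi|\le\frac12$, the function $f^\theta+\xi$ lies in
$\mathfrak F$ and is $(1+2a/r)$-smooth. Since $h$ is $1$-Lipschitz and
$h(y)\ge|y|$,
\begin{equation}\label{eq:hard}
\begin{gathered}
 \tfrac12(f^++f^-)\ge ar-\tfrac12,\qquad |f^+-f^-|\le2ar,\\
 f^\theta(y\mathbf e)=ar-\tfrac12+\tfrac12y^2-a\theta y\quad\text{for }|y|\le r/2.
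\end{gathered}
\end{equation}

Both constructions use these losses on an initial segment of $W_j$, whose
rounds we call \emph{active}. The comparator is $u=\pm\gamma\mathbf e$ with
$\gamma\le r/2$. Earlier rounds have loss $\frac12|x|^2-\frac12$ and later
rounds have loss $\frac12|x-u|^2-1$, all with delay zero. Later rounds
contribute nonnegative regret. It therefore suffices to bound the regret $R'$
accumulated through the last active round. In $R'$, the comparator's quadratic
terms total at most $\gamma^2N$.

\paragraph{The capacity term.}
Take $a=r/2$ and $\gamma=a/4$, so the losses are $2$-smooth. Draw one uniform
sign $\theta$ and put $u=\theta\gamma\mathbf e$. There are $N/2$ active rounds,
with constant delay $d=\lfloor s/2\rfloor$ and losses $f^\theta+\xi_t$. The
$\xi_t$ are independent with density $2\cos^2(\pi\xi)$ on
$[-\frac12,\frac12]$. This instance obeys the profile.

A delivered active value occupies a slot for at least $d$ rounds of $W_j$.
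Hence at most $q=N/\max\{1,d/C\}$ active values are delivered, and we may
sample each $\xi_t$ at its delivery. The square root of the noise density has a
derivative of $L^2$ norm $\pi$. By \eqref{eq:hard}, the two laws of a delivered
value have Hellinger affinity at least $1-\pi^2r^4/2$, given any history.
Conditioning successively, the transcripts through the last active round have
affinity at least $1-q\pi^2r^4/2$. Their total variation distance is thus at
most $\pi r^2\sqrt q$. Choose $r^2=1/(32\pi\sqrt q)$, so that it is at most
$1/32$.

By \eqref{eq:hard}, $\E f^\theta(x_t)\ge ar-\frac12-ar/32$ in each active
round. Consequently
\[
 \E R'\ge\frac N2\Bigl(a\gamma-\frac{ar}{32}\Bigr)-\gamma^2N
 =\frac{Nr^2}{128}\ge c\sqrt{N(1+s/C)}.
\]

\paragraph{The delay term.}
If $s<2j+13$, then $N^{1/3}s^{2/3}\le c\sqrt N$ and the capacity term suffices.
Otherwise take
\[
 a=\frac14,\quad r=\max\Bigl\{\frac1\beta,\frac12\Bigl(\frac sN\Bigr)^{1/3}\Bigr\},
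 \quad L=\Bigl\lfloor\frac s{8r}\Bigr\rfloor,\quad
 n=\Bigl\lfloor\frac N{2L}\Bigr\rfloor,\quad \gamma=\frac1{24}\sqrt{\frac LN}.
\]
The losses are $\beta$-smooth. We have $s/(16r)\le L\le N/4$ and $n\ge N/(4L)$.
Also $L/N\le r^2$, so $\gamma\le r/2$.

The active rounds form $n$ blocks of length $L$. In block $b$ the loss is
$f^{\theta_b}+\xi_t$. The signs $\theta_b$ are uniform, the $\xi_t$ are uniform
on $[-\frac12,\frac12]$, and all are independent. Give $u$ the sign of
$\sum_b\theta_b$, breaking ties arbitrarily. In active rounds use the review
rule
\[
 d_t(x)=L\,\one\bigl\{|f_t(x)-m(x)|>\tfrac12-\tfrac r4\bigr\},\qquad
 m(x)=\tfrac12|x|^2-\tfrac12+\tfrac14h(\ip x{\mathbf e}).
\]

Grant the learner unlimited capacity. A value held in block $b$ is delivered
only after that block. Condition on the learner's random seed and on all
earlier blocks. Since $|f^\theta-m|\le r/4$, Lemma~\ref{lem:conceal} shows,
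round by round, that the transcript in block $b$ has the same law for both
values of $\theta_b$. Every query in the block is therefore independent of
$\theta_b$. By \eqref{eq:hard} and Khintchine's inequality
$\E|\sum_b\theta_b|\ge\sqrt{n/2}$,
\[
 \E R'\ge\frac{\gamma L}4\sqrt{\frac n2}-\gamma^2N
 \ge\frac\gamma{12}\sqrt{LN}-\gamma^2N=\frac L{576}.
\]

It remains to enforce the profile. All delays end inside $W_j$. A round has
$\bar d_t>0$ only if $|\xi_t|>\frac12-\frac r2$, which has probability $r$.
Thus $\bar\sigma_t$ is dominated by a binomial variable of mean $Lr\le s/8$,
and exceeds $s$ with probability at most $(e/8)^s\le2^{-s}$. Since $R'\le4N$,
instances violating the profile contribute at most $4N^22^{-s}\le2^{-11}$ to
$\E R'$. Some instance obeying the profile therefore has regret at least
$L/1152\ge c\min\{\beta s,N^{1/3}s^{2/3}\}$. Taking the larger of the two terms
proves Theorem~\ref{thm:lower}.\qed

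\section{Proof of the two-thirds law}

The lower bound is Theorem~\ref{thm:lower} with $\beta=\infty$, averaged over
$j$. We prove the upper bound.

\paragraph{Step 1: reduction to a prior.}
Let $\cN\subset\cK$ be a $1/T$-net with $|\cN|\le(3T)^k$, and let $[x]$ be a
nearest net point to $x$. Let $u^*$ minimize $\sum_tf_t$ over $\cN$. Replacing
the best comparator by $u^*$ changes the regret by at most $2$.

Consider learners that query net points and see, in place of $f_t(x_t)$, a
random sign $Y_t$ with that mean. A learner can generate this sign itself. For
the analysis we draw $Y_t$ in round $t$, whether or not it is delivered. There
are finitely many deterministic policies of this kind that respect the cap. By
the minimax theorem, it suffices to give, for each finitely supported prior on
instances, a randomized policy with the claimed expected regret against $u^*$.

Fix a window and write $N=2^j$, $s=s_j$, and $p=p_j$. Let $L$ be the largest
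power of two not exceeding $N^{1/3}s^{2/3}$, and cut the window into $n=N/L$
blocks. For $b\le n$, let $\cF_b$ be the learner's information just before
block $b$. For the analysis of this window only, let $\cF_{n+1}$ be the full
$\sigma$-field. Write $\E_b=\E[\,\cdot\mid\cF_b]$, let $\mu_b$ be the law of
$u^*$ given $\cF_b$, and write $\mu a=\sum_u\mu(u)a(u)$.

\paragraph{Step 2: the policy in one block.}
Let $F_b$ be the sum of the losses in block $b$, and put
\[
 \bar F=\E_bF_b,\qquad F^u=\E_b[F_b\mid u^*=u],\qquad
 v_b=\arg\min_{\cK}\bar F,
\]
\[
 D(x,u)=[F^u(x)-F^u(v_b)]-[\bar F(x)-\bar F(v_b)].
\]
Let $r_i=2^{1-i}$ for $0\le i\le J$. Partition the support of $\mu_b$ into
shells $\mathcal U_i$, assigning $u$ to the largest $i$ with
$|u-v_b|\le r_i$. Put $\gamma_i=\mu_b(\mathcal U_i)$.

For each $i$ with $\gamma_i>0$, apply \eqref{eq:lat}--\eqref{eq:latconst} on
$\{x\in\cK:|x-v_b|\le r_i\}$. Use $\pi=\mu_b(\cdot\mid\mathcal U_i)$ and the
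convex $3$-Lipschitz functions
\[
 g(x)=\frac{\bar F(x)-\bar F(v_b)}L-\frac{|x-v_b|^2}4,\qquad
 g_u(x)=\frac{F^u(x)-F^u(v_b)}L-\frac{|x-v_b|^2}4.
\]
Call the resulting measure $\rho_i$, and put
$\Sigma_{b,i}=\sum_u\pi_u\int D(x,u)^2\rho_i(dx)$. Strong convexity gives
$Lg\ge\frac12(\bar F-\bar F(v_b))$. Since also $\min g_u\le g_u(u)$,
\begin{equation}\label{eq:shell}
\begin{split}
 &\tfrac12\int\bigl(\bar F-\bar F(v_b)\bigr)d\rho_i
 +\sum_u\pi_u\bigl[F^u(v_b)-F^u(u)\bigr]\\
 &\qquad\le\frac{48L}T+\sqrt{\chi\Sigma_{b,i}}-\frac L4\sum_u\pi_u|u-v_b|^2.
\end{split}
\end{equation}

Once for the whole block, the learner draws $i_b\sim\gamma$ and
$X_b\sim\rho_{i_b}$. In each round it draws a uniform sign $\varepsilon_t$. It
queries $[X_b]$ if $\varepsilon_t=1$ and $[v_b]$ otherwise. Admission is as in
Section~\ref{sec:main}.

The $\gamma$-average of the left side of \eqref{eq:shell} is the conditional
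regret of the block, up to a rounding error $2L/T$. Put
$\Sigma_b=\sum_i\gamma_i^2\Sigma_{b,i}$. By Cauchy--Schwarz over the
$J+1\le2J$ shells, the block's regret $R_b$ satisfies
\begin{equation}\label{eq:block}
 \E_bR_b\le\frac{50L}T+\sqrt{2J\chi\Sigma_b}-\frac L4\E_b|u^*-v_b|^2.
\end{equation}

\paragraph{Step 3: expressing $\sqrt{\Sigma_b}$ through the observations.}
Define
\[
 a_b(u)=\one\{u\in\mathcal U_{i_b}\}\frac{D(X_b,u)}{\sqrt{\Sigma_b}},\qquad
 \zeta_b=a_b(u^*)-\mu_ba_b,
\]
with $a_b=0$ if $\Sigma_b=0$. Given $\cF_b$, the pair $(i_b,X_b)$ is
independent of the instance. Also $\mu_bD(x,\cdot)=0$ for every $x$. Therefore
\begin{equation}\label{eq:test}
\begin{gathered}
 \E_ba_b(u^*)^2=\E_b\mu_ba_b^2\le1,\qquad \E_b\zeta_b^2\le1,\\
 \sqrt{\Sigma_b}=\E_b\bigl[(F_b(X_b)-F_b(v_b))\zeta_b\bigr].
\end{gathered}
\end{equation}

For $t$ in block $b$, let $Z_t=2\varepsilon_tY_tQ_tI_t/p$. Let $\cH_t$ be
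generated by the instance, all earlier rounds, and $(i_b,X_b)$. Then $\zeta_b$
is $\cH_t$-measurable, and
\begin{equation}\label{eq:Z}
 \E[Z_t\mid\cH_t]=Q_t\bigl(f_t([X_b])-f_t([v_b])\bigr),\qquad
 \E[Z_t^2\mid\cH_t]\le4/p.
\end{equation}
By Lemma~\ref{lem:admit}(a), this conditional mean is within $6/T$ of
$f_t(X_b)-f_t(v_b)$ in $L^2$. Writing $b(t)$ for the block containing $t$, we
obtain
\begin{equation}\label{eq:obs}
 \E\sum_b\sqrt{\Sigma_b}\le6+\E\sum_{t\in W_j}Z_t\zeta_{b(t)}.
\end{equation}
Call $t$ \emph{late} if $b(t)<n$ and $t$ is still tracked when block $b(t)+1$
starts. By Lemma~\ref{lem:admit}(b), the indices tracked at the start of any
block satisfy $\sum|Z_t|\le42s$.

\paragraph{Step 4: two entropy budgets.}
Let $z=\E_1u^*$ and $\eta(x)=x\ln(1/x)$. Define
\[
 \Phi(\mu)=\sum_u\eta(\mu(u)),\qquad
 \Phi'(\mu)=\sum_u|u-z|^2\eta(\mu(u)).
\]
Put $\iota_b=\Phi(\mu_b)-\E_b\Phi(\mu_{b+1})$, and define $\iota_b'$ from
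$\Phi'$ in the same way. Let
\[
 e_j=\E|u^*-z|^2,\qquad q_j=\frac1n\sum_b\E|u^*-v_b|^2,\qquad
 \ell=\ln(4T^2|\cN|).
\]
Telescoping and the inequality $\eta(x)\le\ell x+e^{-\ell}$ give
\begin{equation}\label{eq:budget}
 \E\sum_b\iota_b\le\ell,\qquad \E\sum_b\iota_b'\le\ell e_j+T^{-2}.
\end{equation}

We need two further inequalities. First,
$(\sqrt y-\sqrt x)^2\le y\ln(y/x)-y+x$. Hence a random $y\in[0,1]$ with mean
$x$ satisfies
\begin{equation}\label{eq:hel}
 \E(\sqrt y-\sqrt x)^2\le\eta(x)-\E\eta(y).
\end{equation}
In particular $\iota_b,\iota_b'\ge0$. Second, if $a$ is supported on a set
$\mathcal U$, Cauchy--Schwarz gives
\begin{equation}\label{eq:cs}
 |(\mu'-\mu)a|^2\le2\,(\mu a^2+\mu'a^2)
 \sum_{u\in\mathcal U}\bigl(\sqrt{\mu'(u)}-\sqrt{\mu(u)}\bigr)^2.
\end{equation}

\paragraph{Step 5: values that are not late.}
Let $\Delta_b$ be the sum of $Z_t$ over the rounds of block $b$ that are not
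late. It is $\cF_{b+1}$-measurable, so
\[
 \E_b[\Delta_b\zeta_b]=\E_b[\Delta_b(\mu_{b+1}-\mu_b)a_b].
\]
Write $\Delta_b$ as the sum of the conditional means in \eqref{eq:Z}, plus a
martingale, minus the late terms. With $t_b$ the first round of the block,
\[
 \E[\Delta_b^2\mid\cH_{t_b}]^{1/2}\le
 \Omega_b:=2Lr_{i_b}+4+2\sqrt{L/p}+42s.
\]
Conditioning on $\cF_{b+1}$, then on $\cH_{t_b}$, and using \eqref{eq:test}
yields
\[
 \E_b\Bigl[\frac{\Delta_b^2}{\Omega_b^2}(\mu_ba_b^2+\mu_{b+1}a_b^2)\Bigr]
 =\E_b\Bigl[\frac{\Delta_b^2}{\Omega_b^2}(\mu_ba_b^2+a_b(u^*)^2)\Bigr]\le2.
\]
Put $\Omega=8+2\sqrt{L/p}+42s$. Every $u\in\mathcal U_{i_b}$ has
$r_{i_b}\le2|u-v_b|+2/T$, and hence
$\Omega_b\le4L|u-z|+4L|v_b-z|+\Omega$. Apply \eqref{eq:cs} and Cauchy--Schwarz,
followed by Minkowski's inequality and \eqref{eq:hel}:
\begin{align*}
 \E_b[\Delta_b\zeta_b]
 &\le2\Bigl(\E_b\,\Omega_b^2\sum_{u\in\mathcal U_{i_b}}
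 \bigl(\sqrt{\mu_{b+1}(u)}-\sqrt{\mu_b(u)}\bigr)^2\Bigr)^{1/2}\\
 &\le8L\sqrt{\iota_b'}+(8L|v_b-z|+2\Omega)\sqrt{\iota_b}.
\end{align*}
We have $(\sum_b\E|v_b-z|^2)^{1/2}\le\sqrt n(\sqrt{e_j}+\sqrt{q_j})$. Summing
over $b$ and using \eqref{eq:budget} therefore gives
\begin{equation}\label{eq:fast}
 \E\sum_b\Delta_b\zeta_b\le
 c\sqrt{n\ell}\Bigl[L(\sqrt{e_j}+\sqrt{q_j})+\sqrt{L/p}+s\Bigr].
\end{equation}

\paragraph{Step 6: late values.}
Let $\omega_t=\one\{t\text{ is late}\}|Z_t|/(42s)$. A late index has
$|Z_t|=2/p$, so $\omega_t$ is $\cF_{b(t)+1}$-measurable. Let $\tau_t$ be the
first block that starts after the delivery of $t$, or $n+1$ if the window has
no such block. This is a stopping time, and $Z_t$ is
$\cF_{\tau_t}$-measurable. With $b=b(t)$, it follows that
\[
 \E[\one\{t\text{ is late}\}Z_t\zeta_b]\le42s\,
 \E\,\omega_t\bigl(|(\mu_{b+1}-\mu_b)a_b|+|(\mu_{\tau_t}-\mu_{b+1})a_b|\bigr).
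\]
The bound on tracked indices in Step~3 gives, for every $b\le n$,
\begin{equation}\label{eq:overlap}
 \sum_{t:\,b(t)=b}\omega_t\le1,\qquad
 \sum_{t:\,b(t)<b<\tau_t}\omega_t\le1.
\end{equation}
By \eqref{eq:test}, \eqref{eq:hel}, and \eqref{eq:cs},
$\E|(\mu_{b+1}-\mu_b)a_b|\le2\sqrt{\E\iota_b}$. The first increments, weighted
by $\omega_t$, thus total at most $2\sqrt{n\ell}$ in expectation.

For the second increments, optional stopping, \eqref{eq:hel}, and
\eqref{eq:overlap} give
\[
 \E\sum_t\omega_t\sum_u\Bigl(\sqrt{\mu_{\tau_t}(u)}-\sqrt{\mu_{b(t)+1}(u)}\Bigr)^2
 \le\E\sum_t\omega_t\sum_{b(t)<b<\tau_t}\iota_b\le\ell.
\]
The tower property, \eqref{eq:test}, and \eqref{eq:overlap} give
\[
 \E\sum_t\omega_t\bigl(\mu_{b(t)+1}a_{b(t)}^2+\mu_{\tau_t}a_{b(t)}^2\bigr)
 =2\,\E\sum_t\omega_ta_{b(t)}(u^*)^2\le2n.
\]
By \eqref{eq:cs} and Cauchy--Schwarz, the second increments also total at most
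$2\sqrt{n\ell}$. Late values therefore contribute at most $168s\sqrt{n\ell}$ to
\eqref{eq:obs}.

\paragraph{Step 7: summation.}
Combine \eqref{eq:block}, \eqref{eq:obs}, \eqref{eq:fast}, and Step~6. For some
$\kappa\ge1$ with $\kappa^2\le cJ\chi\ell\le c'k^5\ln^3(kT)$, the expected
regret in $W_j$ is at most
\begin{align*}
 &\kappa\Bigl[\sqrt{NL}(\sqrt{e_j}+\sqrt{q_j})+\sqrt{N/p}+s\sqrt{N/L}\Bigr]
 -\frac{Nq_j}4\\
 &\qquad\le6\kappa^2L+\kappa\sqrt{N/p}+\kappa s\sqrt{N/L}
 +\frac{2^je_j}{16}-\frac{2^{j+1}q_j}{16}.
\end{align*}
Every $v_b$ is known when the next window starts, and the conditional mean
minimizes squared error. Hence $e_{j+1}\le q_j$, and the last two terms sum
over $j$ to at most $e_0/16\le1/16$. Finally, $L\asymp N^{1/3}s^{2/3}$ and
$1/p\le21(1+s/C)$. This proves Theorem~\ref{thm:main}.\qed

\section{Proof for smooth losses}

Fix an instance and $|u|\le1/2$. Consider a block $b$ in a window $W_j$ that is
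not idle, and write $L=L_j$ and $\Lambda=\Lambda_j$. For $B\subset B_b$, put
$S(B)=\sum_{t\in B}\nabla f_t(c_b)$. The losses are oblivious, so these vectors
are independent of the block's mode. By the \emph{excess} on an interval we
mean $\sum_t[f_t(x_t)-f_t(c_b)]$ over that interval.

\paragraph{One wager.}
Condition on the mode. Consider a wager on $B',B''$ of length $l$, and write
$\delta=\delta_j(l)$, $S'=S(B')$, and $S''=S(B'')$. The probe has expected
excess at most $\beta\delta^2l/2=\Lambda/2$.

Let $\Delta=\widetilde S-S'$. Projection does not increase this error, since
$|S'|\le2l$. The error consists of smoothing bias, sampling noise, and
undelivered terms. As $M_j$ is independent of the mode,
Lemma~\ref{lem:admit}(c) gives
\[
 \|\Delta\|_2\le\beta\delta l+\frac k\delta\bigl(\sqrt{l/p_j}+26s_j\bigr)
 \le2\sqrt{\beta l\Lambda}.
\]
By smoothness and Young's inequality, the excess on $B''$ is at most
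\[
 \frac\epsilon{\beta l}\Bigl[-\ip{\widetilde S}{S''}+\frac\epsilon2|\widetilde S|^2\Bigr]
 \le\frac\epsilon{\beta l}\Bigl[-\ip{S'}{S''}
 +\epsilon(|S'|^2+|S''|^2)+\frac{|\Delta|^2}{2\epsilon}\Bigr].
\]
The whole wager thus has expected excess at most
\begin{equation}\label{eq:wager}
 3\Lambda-\frac\epsilon{2\beta l}\,
 \E\bigl[|S'+S''|^2-(1+2\epsilon)(|S'|^2+|S''|^2)\bigr].
\end{equation}

\paragraph{Telescoping over scales.}
Let $P_i=\sum|S(B)|^2$, summed over the partition of $B_b$ into intervals of
length $l_i$. Then $P_0=|S(B_b)|^2$. Since $l_m\le4\Lambda$, we also have
$P_m\le4Ll_m\le16L\Lambda$. By \eqref{eq:wager} and the choice of $\pi_i$, the
wager modes contribute at most
\begin{align*}
 &\sum_{i=1}^m\pi_i\Bigl(\frac{3\Lambda L}{2l_i}
 -\frac\epsilon{2\beta l_i}\E[P_{i-1}-(1+2\epsilon)P_i]\Bigr)\\
 &\qquad\le\frac{120\beta J^2\Lambda}n
 -\frac5{2^j}\E\bigl[P_0-(1+2\epsilon)^mP_m\bigr].
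\end{align*}
The probing mode contributes at most $\Lambda/4$. Hence
\begin{equation}\label{eq:gain}
 \E\sum_{t\in B_b}[f_t(x_t)-f_t(c_b)]\le cJ\Lambda-\frac5{2^j}\E|S(B_b)|^2.
\end{equation}

\paragraph{Regret of the centers.}
Apply Lemma~\ref{lem:leader} on $\frac12\cK$ with $\alpha_0=1$ and
$\lambda_b=|B_b|$. Take $\cH_b$ to be the complete history before block $b$ and
$E_b=\sum_{a<b}(\widehat g_a-\widehat g_{a,b})$. Blocks in $W_j$ have
$\alpha_b\ge2^j$.

In a window that is not idle, put $F_b=\sum_{t\in B_b}f_t$ and
$\delta=\delta_j(L)$. Then $g_b=\nabla F_b^\delta(c_b)$, and
\[
 F_b(c_b)-F_b(u)\le\ip{g_b}{c_b-u}-\frac L2|c_b-u|^2+\frac\Lambda2.
\]
The bias and variance bounds for a probe give
\[
 |g_b|^2\le2|S(B_b)|^2+2\beta L\Lambda,\qquad
 \E[|\widehat g_b|^2\mid\cH_b]\le2|g_b|^2+2\beta L\Lambda.
\]
By Lemma~\ref{lem:admit}(c) and Cauchy--Schwarz,
\[
 \|E_b\|_2^2\le\Bigl(2\sum_{i\le j}\sqrt{\beta L_i\Lambda_i}\Bigr)^2
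 \le8\beta L\sum_{i\le j}\Lambda_i.
\]
Using $|g_b||E_b|\le\frac12|g_b|^2+\frac12|E_b|^2$, we conclude that
\[
 \frac{\E[|g_b||E_b|+|\widehat g_b|^2]}{\alpha_b}
 \le\frac5{2^j}\E|S(B_b)|^2+\frac{11\beta}n\sum_{i\le j}\Lambda_i.
\]
The first term cancels the negative term of \eqref{eq:gain}.

In an idle window $\widehat g_b=0$. Its regret exceeds its term on the left of
Lemma~\ref{lem:leader} by at most $3\cdot2^j\le6n\Lambda_j$. Summing over all
blocks and using $n\le320\beta J$, the regret is at most
$c\beta J^2\sum_j\Lambda_j$. Since
$\beta\Lambda_j\le k\bigl(\sqrt{\beta2^j/p_j}+26\beta s_j\bigr)$,
Theorem~\ref{thm:smooth} follows.\qed

\section{Proof for one-sided review}

Use the single admission probability $p=\min\{1,C/(21\sigma)\}=k^2/A$ and never
preempt. We analyze the learner with the cap ignored. As in
Lemma~\ref{lem:admit}(a), it ever finds $C$ slots occupied with probability at
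most $1/T$. Abandoning the run on that event adds at most $4$ to the regret.

Let $\delta=(A\ln T/T)^{1/3}$. If $\delta\ge1$ the claim is trivial, so assume
$\delta<1$. Query $x_t=c_t+\delta U_t$, with $c_t\in(1-\delta)\cK$ defined
below, and put $\widehat g_t=(I_t/p)(k/\delta)f_t(x_t)U_t$. For $a<t$ define
\[
 \tau_{a,t}=\inf\{y\in[-2,2]:\psi_a(y)\ge t-a\},\qquad
 e_{a,t}(x)=\bigl(f_a(x)-m_a(x)-\tau_{a,t}\bigr)_+,
\]
with $\tau_{a,t}=2$ if the set is empty. If $I_a=1$, then at the start of round
$t$ the learner knows
\[
 f_a(x_a)-e_{a,t}(x_a)=m_a(x_a)+\min\{f_a(x_a)-m_a(x_a),\tau_{a,t}\}.
\]
Indeed, either the value has been delivered, or it is pending and the minimum
equals $\tau_{a,t}$. The learner can therefore compute the centers $c_t$ of
Lemma~\ref{lem:leader} on $(1-\delta)\cK$ with $\alpha_0=A$, $\lambda_t=1$, and
\[
 E_t=\sum_{a<t}\frac{I_a}p\frac k\delta\,e_{a,t}(x_a)U_a.
\]

If $e_{a,t}(x)>0$ for some $x$, monotonicity gives $d_a(x)\ge t-a$. So the sum
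runs over the \emph{deterministic} set $\bar\cB_t$. Each $e_{a,t}$ is a fixed
$4$-Lipschitz function with values in $[0,4]$. By the smoothing identity, each
summand has conditional mean of norm at most $4$. Its conditional second moment
is at most $16A/\delta^2$. Orthogonality of martingale differences gives
\[
 \E|E_t|\le4\bar\sigma_t+4\sqrt{\bar\sigma_tA}/\delta.
\]
Also $|g_t|\le2$ and $\E|\widehat g_t|^2\le A/\delta^2$. Perturbing the query,
smoothing, and replacing $u$ by $(1-\delta)u$ cost at most $8\delta$ per round.
By strong convexity of $f_t^\delta$ and Lemma~\ref{lem:leader}, the regret is
at most
\[
 4+8\delta T+\frac A2+\sum_{t=1}^T\frac{12\bar\sigma_t+5A/\delta^2}{A+t}.
\]
Since $\delta<1$ implies $A\le T$, this is the bound in
Theorem~\ref{thm:mono}.\qed

\end{document}
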